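# Cycling of projection methods for nonlinear monotone equations under memoryless residual tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The self adaptive spectral conjugate gradient method (SASCGM) of Koorapetse and Kaelo skips its hyperplane projection whenever the trial point $z_k$ does not increase the residual. We ask which tests can skip the projection safely. We consider all tests that see only the norms and the inner product of $F(x_k)$ and $F(z_k)$, and that never accept a larger residual. For the direction $-F(x_k)$ with the line search of SASCGM, we prove that such a test preserves convergence on all solvable Lipschitz monotone equations if and only if it never changes an iterate. Every other test produces a cycle for some strongly monotone Lipschitz map. For SASCGM itself, with its parameter $\mu_k$ of the form used in its published experiments, we construct cycles under the test $\|F(z_k)\|\le\theta\|F(x_k)\|$ for every $\theta\in(0,1]$. Its published convergence theorem therefore fails, and no reduction factor repairs it. The dimension and the Lipschitz constant of our examples depend on the test and on the parameters.

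**Keywords:** Nonlinear monotone equations, Hyperplane projection, Spectral conjugate gradient method, Safeguarding, Cycles

**AMS Subject Classification:** 47H05, 65H10, 65K05, 90C56

## Introduction

This paper concerns the system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. We write $F_k=F(x_k)$. A projection method in the sense of Solodov and Svaiter [1] finds a trial point $z_k=x_k+\alpha_kd_k$ with

$$\langle F(z_k),x_k-z_k\rangle\ge\sigma\|x_k-z_k\|^2,\tag{2}$$

and then moves to

$$x_{k+1}=x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k).\tag{3}$$

For every solution $x^*$, this step satisfies

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|x_{k+1}-x_k\|^2.\tag{4}$$

The choice $d_k=-F_k$ gives an extragradient method with an adaptive second step [2, 3]. It is classical that (3) cannot be dropped altogether, since forward steps diverge for a rotation.

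Several methods keep $z_k$ when its residual is good. Xiao et al. [4] do so when $\|F(z_k)\|$ is at most a fixed fraction of the residual at the last trial point that was kept. Themelis and Patrinos [5] combine a test $\|F(z_k)\|\le\theta\|F_k\|$ with a comparison against a stored residual. Both methods converge globally, and both remember an earlier iteration.

Koorapetse and Kaelo [6] use no such memory. Their method SASCGM takes $x_{k+1}=z_k$ whenever $\|F(z_k)\|\le\|F_k\|$, and their Theorem 1 asserts that $\liminf\|F_k\|=0$. The proof applies (4) at every iteration, although (4) is a property of the projection. This raises a question: can the two current residual vectors ever justify skipping the projection? One might expect a reduction by a factor of $10^6$ to suffice, at least when the two vectors are almost parallel.

We show that it does not. For $d_k=-F_k$, Theorem 1 classifies all tests on the norms and inner product of these vectors that never accept a larger residual. The safe ones are exactly those that keep $z_k$ only when it already equals the point (3). Theorem 2 gives cycles for SASCGM, with $\mu_k$ as in (7) below, whenever the test accepts an open set of nonparallel pairs with positive inner product.

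The closest negative result we know is due to Jia et al. [7]. For Anderson acceleration, they show that past evaluations cannot certify the residual of an unevaluated candidate, and they note that a residual decrease test carries no rate certificate. Here the candidate's residual is known, and convergence itself fails. Disproving convergence by interpolating a finite cycle is an established technique; see Goujaud et al. [8], and Ryu et al. [9] for operator interpolation.

The next section states the method. The "Convergence analysis" section contains the proofs, none of which relies on numerical experiments, and the "Conclusion" section describes the limits of the results.

## Algorithm

We consider two directions. The first is

$$d_k=-F_k.\tag{5}$$

The second is that of SASCGM [6], with $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-\lambda_k^*F_k+W_k,\qquad W_k=\frac{\langle F_k,y_{k-1}\rangle d_{k-1}-\langle F_k,d_{k-1}\rangle y_{k-1}}{-\eta\langle F_{k-1},d_{k-1}\rangle+\mu_k\|d_{k-1}\|\|y_{k-1}\|}.\tag{6}$$

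Here $s_{k-1}=x_k-x_{k-1}$, $y_{k-1}=F_k-F_{k-1}+rs_{k-1}$, and

$$\lambda_k^*=\frac{\langle s_{k-1},y_{k-1}\rangle}{\|s_{k-1}\|^2},\qquad \mu_k=\frac1{\lambda_k^*}+\mu,\tag{7}$$

with constants $r,\eta,\mu>0$. The experiments in [6] use $\mu=0.1$. In [6] the denominator of $W_k$ is the maximum of the one above and $\mu_k\langle d_{k-1},y_{k-1}\rangle$. The two forms agree by the Cauchy–Schwarz inequality, because $W_k\perp F_k$ and hence $\langle F_k,d_k\rangle<0$ for all $k$.

A *memoryless residual test* is a set $\mathcal T\subset\{(A,B,C)\in\mathbb R^3:B\le A\}$. It *accepts* a pair of vectors $(g,h)$ if the triple $(\|g\|,\|h\|,\langle g,h\rangle)$ lies in $\mathcal T$. This covers the tests

$$\|F(z_k)\|\le\theta\|F_k\|,\qquad 0<\theta\le1,\tag{8}$$

and their combinations with angle conditions or superlinear decrease conditions.

**Algorithm 1** Projection method with a memoryless residual test

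1. Choose $x_0$, $\sigma,\kappa>0$, $\rho\in(0,1)$ and a test $\mathcal T$. Set $k=0$.
2. Stop if $F_k=0$. Otherwise form $d_k$ by (5), or by (6) and (7).
3. Let $\alpha_k$ be the largest of $\kappa,\kappa\rho,\kappa\rho^2,\dots$ for which $z_k=x_k+\alpha_kd_k$ satisfies (2).
4. If $\mathcal T$ accepts $(F_k,F(z_k))$, set $x_{k+1}=z_k$. Otherwise use (3).
5. Increase $k$ by one and return to Step 2.

SASCGM is the case of (6)–(8) with $\theta=1$.

**Assumption 1** $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and (1) has a solution.

Every strongly monotone Lipschitz map satisfies this assumption.

## Convergence analysis

We begin with a standard safeguarding argument of the kind used in [4, 5].

**Lemma 1** *Let Assumption 1 hold, use either direction, and let the set $K$ of iterations that skip (3) be chosen by any rule. If $\sum_{k\in K}\|F(z_k)\|<\infty$, then the iterates stop at a solution or converge to one.*

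*Proof* As in [6, Lemmas 1–4], we have $r\le\lambda_k^*\le L+r$ and $\|W_k\|\le2\lambda_k^*\|F_k\|$. Both directions therefore satisfy $-\langle F_k,d_k\rangle\ge c_1\|F_k\|^2$ and $\|d_k\|\le c_2\|F_k\|$ with constants $c_1,c_2>0$. Condition (2) then holds for all steps up to $c_1/((L+\sigma)c_2^2)$, so $\inf\alpha_k>0$.

By (2), $\sigma\|z_k-x_k\|\le\|F(z_k)\|$, so the steps in $K$ have finite total length. With (4), this shows that $\|x_k-x^*\|$ converges for every solution $x^*$. It thus suffices to prove $\liminf\|F_k\|=0$. This is immediate if $K$ is infinite. Otherwise (4) gives $\|x_{k+1}-x_k\|\to0$, while $\|x_{k+1}-x_k\|\ge\sigma\alpha_k^2\|d_k\|^2/\|F(z_k)\|$ and $F(z_k)$ is bounded. Hence $F_k\to0$. □

We now prepare the cycles. A *sample* $(p,f)$ is a point $p$ with a proposed value $f$. The *gap* between samples $(p,f)$ and $(p',f')$ is $\langle f-f',p-p'\rangle$. A family is *monotone* if all gaps are nonnegative, and *strictly monotone* if all gaps between different members are positive. We identify $\mathbb C$ with $\mathbb R^2$ and write $\rho^{\mathbb Z}$ for the set of integer powers of $\rho$.

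We also use the following standard consequence of Brouwer's fixed point theorem.

**(P)** If $\Phi$ is $C^1$ near $y$, $\Phi'(y)$ is invertible, and continuous maps $\Phi_l$ converge to $\Phi$ uniformly near $y$, then for large $l$ there are points $y_l\to y$ with $\Phi_l(y_l)=\Phi(y)$.

**Lemma 2** *Consider a finite strictly monotone family in $\mathbb R^n$, and let $C$ be the convex hull of its points. Suppose finitely many relations $z=x+\kappa\rho^ld$ are given, with integers $l\ge0$ and $d\ne0$. In each, let $x$ and $z$ be sample points, let $z$ be a vertex of $C$, and let the value at $z$ satisfy (2). Then some strongly monotone Lipschitz map $F$ interpolates the samples, and for this map each line search from $x$ along $d$ returns $z$.*

*Proof* For small $\epsilon>0$, the map $p\mapsto p-\epsilon f$ on the sample points has Lipschitz constant less than $1$. By Kirszbraun's theorem [10], it extends to a map $U$ on $\mathbb R^n$ with the same constant. For every $M>0$, the map

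$$F=\epsilon^{-1}(I-U)+M(I-P_C),$$

where $P_C$ is the projection onto $C$, is strongly monotone and Lipschitz and interpolates the samples.

An earlier trial point $p$ lies beyond the vertex $z$ on the ray from $x$, so $p\notin C$. Hence $\langle p-P_Cp,p-x\rangle\ge\|p-P_Cp\|^2>0$. For large $M$, all these finitely many points violate (2). □

The cycle is first built in $\mathbb C^2$. The first coordinate rotates slowly on a large circle. Shortened projection steps raise the second coordinate from $0$ to $1$, at the cost of some radius. One skipped projection drops it back to $0$ and more than restores the radius. The next lemma constructs the climb.

**Lemma 3** *Let $\beta\in(0,1)$. For all small $v>0$ and then all large $N$, there are $\delta>0$, positive numbers $\hat a_j,\hat t_j$ and complex numbers $\xi_j,\gamma_j$ $(0\le j<N)$ with $\xi_0=0$ such that the following hold, where $\xi_N=1$, $\xi_j'=\xi_j-\hat a_j\gamma_j$ and $\psi_j=(\xi_j-\xi_{j+1})/\hat t_j$.*

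*(i) $\hat t_j\big(v^2+\max\{|\gamma_j|^2,|\psi_j|^2\}\big)<\hat a_j\big(v^2+\langle\gamma_j,\psi_j\rangle\big)$.*

*(ii) $2v^2\sum\hat t_j\hat a_j<1+v^2$ and $\sum\hat t_j\hat a_j\big(v^2+\langle\gamma_j,\psi_j\rangle\big)<v^2$.*

*(iii) The samples $(\xi_j,\gamma_j)$, $(\xi_j',\psi_j)$, $(0,b)$ for $b\in[0,\beta]$, and $(-b,0)$ for $b\in[0,\delta]$ form a monotone family. Each has a positive gap with $(1,1)$.*

*One can arrange either (A) that all $\hat a_j=1$, or (B) that all $\gamma_j=\beta$.*

*Proof* (A) Put $\xi(s)=\sqrt s\,e^{\mathrm i\varphi(s)}$ for $v^2/16\le s\le1$, where $\varphi=\pi/2$ up to $s=\beta$ and $\varphi$ then decreases linearly to $\varphi(1)=0$. Let $C_\beta$ bound $|d\xi/ds|$ on $(\beta,1)$, and take $v^2/16<\beta$ and $8C_\beta v<1$. Let $\xi_1=\mathrm iv/4,\dots,\xi_N=1$ be the values of $\xi$ at equally spaced $s$. Set

$$\hat a_j=1,\qquad\gamma_j=\xi_j+\delta,\qquad \hat t_0=\tfrac18,\qquad \hat t_j=\frac1{2v^2(N-1)}\quad(j\ge1).$$

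First let $\delta=0$. For $j=0$, (i) reads $5v^2/8<v^2$. The identity

$$2\hat t_j\langle\xi_j,\psi_j\rangle=|\xi_j|^2-|\xi_{j+1}|^2+|\xi_{j+1}-\xi_j|^2$$

gives $v^2+\langle\gamma_j,\psi_j\rangle\ge v^4/16$ for $j\ge1$. The $\psi_j$ are bounded independently of $N$, so (i) holds for large $N$. The two left sides in (ii) are $1+v^2/4$ and, by the same identity, $5v^2/32+O(1/N)$.

The samples $(\xi_j,\xi_j)$, $1\le j\le N$, have positive gaps with one another. Their gap with $(0,f)$ is $|\xi_j|^2-\langle f,\xi_j\rangle$. This is positive for $f\in[0,\beta]$, since $\xi_j$ is imaginary or has modulus greater than $\beta$. It is also positive for $f=\psi_l$. Indeed, $\operatorname{Im}\xi_j\ge0$, and $\psi_l$ is a nonpositive multiple of $\mathrm i$ plus a number of modulus at most $2C_\beta v^2<v/4\le|\xi_j|$.

These strict inequalities persist for small $\delta>0$. The remaining gaps involve only $(0,\delta)$, $(0,b)$, $(-b,0)$ and $(-\delta,\psi_l)$. They are nonnegative because $\operatorname{Re}\xi(s)$ is nondecreasing, so that $\operatorname{Re}\psi_l\le0$.

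(B) Put $\delta=v^2/8$, $\psi=v^2(1-v^2/2)/\beta$ and

$$\xi_j=j/N,\qquad\gamma_j=\beta,\qquad\hat a_j=(\xi_j+\delta)/\beta,\qquad\hat t_j=1/(N\psi).$$

Then $\psi_j=-\psi$ and $v^2+\langle\gamma_j,\psi_j\rangle=v^4/2$, which gives (i) for large $N$. Also

$$2v^2\sum\hat t_j\hat a_j\le\frac{1+v^2/4}{1-v^2/2}<1+v^2,$$

and both parts of (ii) follow. All samples are real and lie on a nondecreasing graph, strictly below and to the left of $(1,1)$. This gives (iii).

In case (B), the conclusions remain true for large $N$ if $\hat a_{N-1}$ is multiplied by any $\Lambda\in[1,\rho^{-2}]$. This only moves $\xi_{N-1}'$ to the left and changes the sums by $O(1/N)$. □

**Lemma 4** *Let $\beta\in(0,1)$ and $\bar a>0$. For all small $v>0$ there are $m\ge2$, vectors $p_k,g_k\in\mathbb C^2$ and numbers $a_k>0$ $(0\le k\le m)$, and vectors $h_k\in\mathbb C^2$ and numbers $t_k>0$ $(0\le k<m)$, with the following properties, where $p_k'=p_k-a_kg_k$.*

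*(i) $p_{k+1}=p_k-t_kh_k$ for $k<m$, $a_m=1$ and $p_m'=p_0$.*

*(ii) The first coordinates of $g_m$ and $g_0$ have modulus at most $2v$. Their second coordinates are $1$ and $b$ respectively, where $b\in[0,\beta]$ may be chosen freely afterwards.*

*(iii) The numbers $\Delta_k=t_ka_k\langle g_k,h_k\rangle$ do not depend on $b$, and*

$$\Delta_k>t_k^2\max\{\|g_k\|^2,\|h_k\|^2\},\qquad\Delta_0>2t_0^2,\qquad\sum_{k<m}\Delta_k<2v^2.$$

*(iv) The samples $(p_k,g_k)$, $k\le m$, and $(p_k',h_k)$, $k<m$, form a monotone family, and $(p_m,g_m)$ has a positive gap with every other member.*

*Writing $\Gamma_k=\langle g_k-g_{k-1},p_k-p_{k-1}\rangle$, one can also arrange either*

*(A) all $a_k\in\rho^{\mathbb Z}$, or*

*(B) $a_0\in\bar a\rho^{\mathbb Z}$, $\Gamma_k=0$ for $1\le k<m$, and $q:=1+(\Gamma_m-t_{m-1}^2\|h_{m-1}\|^2)/\Delta_{m-1}\in\kappa\rho^{\mathbb Z}$.*

*Proof* Take the corresponding case of Lemma 3. Let $R$ be large and $\omega=v/R$. In the first coordinate, every sample except $(p_m,g_m)$ will have the form $(\zeta,\mathrm i\omega\zeta)$. That coordinate then contributes nothing to the gaps among these samples. A step with parameters $(a,t)$ multiplies the first coordinate $\zeta_k$ of $p_k$ by

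$$\mathcal M(a,t)=1-ta\omega^2-\mathrm it\omega,\qquad|\mathcal M(a,t)|^2=1-t\omega^2\big(2a-t(1+a^2\omega^2)\big).\tag{9}$$

*The climb.* The last $N$ steps start at $(R,0)$ and end at $p_m=(\zeta_m,1)$. They take their parameters and second coordinates from Lemma 3. As $R\to\infty$, the first coordinates of their points are $R+O(1)$, and those of their values are $\mathrm iv+o(1)$. So for large $R$ these steps satisfy the first inequality in (iii), and their $\Delta_k$ sum to less than $v^2$. By (9),

$$|\zeta_m|^2=R^2-E+o(1),\qquad E=v^2\sum\hat t_j(2\hat a_j-\hat t_j).$$

Lemma 3(i) gives $\hat t_j<\hat a_j$. With Lemma 3(ii), this yields $0<E<1+v^2$.

*The skip.* Let $\chi$ be the midpoint of the interval $(\max\{0,E-v^2\},\min\{1,E\})$, and put

$$g_m=\Big(\big(\mathrm i\omega-\tfrac{\chi}{2R^2}\big)\zeta_m,\ 1\Big),\qquad p_0=p_m-g_m=(\zeta_0,0).$$

Then $|\zeta_0|^2=R^2-E+\chi+v^2+o(1)$. Thus, for large $R$,

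$$R^2<|\zeta_0|^2<R^2+v^2.\tag{10}$$

A first coordinate $(\zeta,\mathrm i\omega\zeta)$ contributes $-\frac{\chi}{2R^2}\langle\zeta_m,\zeta_m-\zeta\rangle$ to the gap with $(p_m,g_m)$. This is $o(1)$ when $\zeta=R+O(1)$, and at least $-\chi-o(1)$ when $|\zeta|\le R+1$.

The first estimate applies to the climb and to the two samples of step $0$ below, so their gaps are positive by Lemma 3(iii). All other samples below have $|\zeta|\le R+1$ and second coordinates $(0,0)$, so their gaps are at least $1-\chi-o(1)>0$.

In case (B), as $R\to\infty$ we have $q\to1+Q/\Lambda$ uniformly in $\Lambda$, where

$$Q=\frac{2\beta\big((1-\beta)\psi-\hat t_{N-1}(v^2+\psi^2)\big)}{(1-1/N+\delta)v^4}.$$

For small $v$ and large $N$ we have $Q>1/\rho$, that is, $(1+Q)/(1+\rho^2Q)>1/\rho$. All the preceding estimates are also uniform in $\Lambda$. Fix a large $R$. In case (B), continuity now gives a $\Lambda$ with $q\in\kappa\rho^{\mathbb Z}$.

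*The return.* It remains to go from $p_0$ to $(R,0)$. Put $g_0=(\mathrm i\omega\zeta_0,b)$, and give all other values on this path second coordinate $0$. Choose $a_0\le\min\{\delta,1\}$ in the required set. Choose $t_0$ so small that $|\zeta_1|>R$ and $\Delta_0>2t_0^2$. This implies the first inequality of (iii) for $k=0$.

Write $R/\zeta_1=e^{-A-\mathrm iB}$, where $A>0$ and $B$ is determined modulo $2\pi$. For small $a\in\rho^{\mathbb Z}$ we can take $A/(a\omega)<B<A/(\rho a\omega)$. The invertible real linear system

$$-a\omega^2(T+\rho T')-\mathrm i\omega(T+T')=-A-\mathrm iB$$

then has a solution with $T,T'>0$. Its left side is the locally uniform limit, as $J\to\infty$, of

$$J\log\mathcal M(a,T/J)+J\log\mathcal M(\rho a,T'/J).$$

By (P), for large $J$ and slightly changed $T,T'$, we reach exactly $R$ after $J$ steps with parameters $(a,T/J)$ and $J$ steps with parameters $(\rho a,T'/J)$.

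For these steps, the first inequality in (iii) reads $t_k(1+a_k^2\omega^2)<a_k$, which holds for large $J$. By (9), $\Delta_k<|\zeta_k|^2-|\zeta_{k+1}|^2$ throughout the return. Hence (10) bounds the sum of these $\Delta_k$ by $v^2$, and all first coordinates of return points by $R+1$.

Monotonicity in (iv) follows from Lemma 3(iii). In case (B), for $1\le k<m$, either $p_{k-1},p_k$ or $g_{k-1},g_k$ have equal second coordinates, so $\Gamma_k=0$. □

Additional coordinates now turn the shortened steps into exact projections and make all gaps positive. Indices are read modulo $m+1$.

**Lemma 5** *Let $0<c<\nu\le1$ and $c<\beta<1$, and take the data of Lemma 4 with $v$ small. For all $c'$ near $c$, all small $\varepsilon>0$, and then all small $\varepsilon_1,\dots,\varepsilon_{m-1}>0$, there are vectors $X_k,G_k$ $(k\le m)$ and $H_k$ $(k<m)$ in $\mathbb R^{m+5}$ with the following properties, where $Z_k=X_k-a_kG_k$.*

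*(i) For $k<m$, we have $\langle G_k,H_k\rangle>0$ and $\|H_k\|>\|G_k\|$, and $X_{k+1}$ is the projection of $X_k$ onto the hyperplane through $Z_k$ with normal $H_k$.*

*(ii) $Z_m=X_0$, $\langle G_m,G_0\rangle=c'\|G_m\|^2$ and $\|G_0\|=\nu\|G_m\|$.*

*(iii) The samples $(X_k,G_k)$, $k\le m$, and $(Z_k,H_k)$, $k<m$, form a strictly monotone family. Each of $Z_0,\dots,Z_m$ is a vertex of the convex hull of their points.*

*(iv) There is $\delta_0>0$, independent of $c',\varepsilon,\varepsilon_k$, such that (iii) survives the addition of any sample that lies within $\delta_0$ of $(X_m,G_m)$ and has a positive gap with it.*

*(v) In case (B), the quotients $q_k=\langle G_k-G_{k-1},X_k-X_{k-1}\rangle/\|X_k-X_{k-1}\|^2$ are*

$$q_0=1-c',\qquad q_k=\frac{\varepsilon_k}{\Delta_{k-1}}\quad(0<k<m),\qquad q_m=q-\frac{(m-1)\varepsilon}{\Delta_{m-1}}.$$

*Proof* Put $\ell_k^2=\Delta_k-t_k^2\|h_k\|^2>0$ and let $2m\varepsilon<\min\ell_k^2$. By diagonal dominance, there are linearly independent $e_0,\dots,e_{m-1}\in\mathbb R^{m+1}$ with $\|e_k\|=\ell_k$ and $\langle e_k,e_j\rangle=-\varepsilon$ for $j\ne k$. Let $e$ be a unit vector orthogonal to them, and put $e_m=-\sum_{k<m}e_k$. Any two of $e_0,\dots,e_m$ have a negative inner product, and $\|e_m\|^2<2v^2$.

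Define a closed polygon by $w_0=0$ and $w_{k+1}=w_k-e_k$. Since $w_k-w_j=-(e_j+\dots+e_{k-1})$, with indices read cyclically,

$$\langle e_k,w_k-w_j\rangle>0\qquad(j\ne k).\tag{11}$$

The $w_j$ are affinely independent. For $0<k<m$, there is therefore a vector $n_k$ in the span of the $e_j$, proportional to $\varepsilon_k$, with

$$\langle n_k,e_k\rangle=0,\qquad\langle n_k,w_k-w_j\rangle=\varepsilon_k\quad(j\ne k,k+1).$$

Put $n_m=e_m$ and $n_0=b'e$, and define

$$X_k=(p_k,w_k),\qquad G_k=(g_k,n_k),\qquad H_k=(h_k,e_k/t_k).$$

Then $Z_m=X_0$, $1\le\|G_m\|^2\le1+6v^2$ and $|\langle G_m,G_0\rangle-b|\le4v^2$. For small $v$, some $b=c'+O(v^2)$ in $(0,\beta)$ gives the inner product in (ii). Since $\|g_0\|^2\le b^2+4v^2<\nu^2$, some $b'>0$ then gives the norm in (ii).

For $k<m$ we have $X_{k+1}=X_k-t_kH_k$, and

$$\langle H_k,X_k-Z_k\rangle=\Delta_k/t_k,\qquad\|H_k\|^2=\Delta_k/t_k^2.$$

So this step is the required projection, and its squared length is $\Delta_k$. Lemma 4(iii) and $\|G_0\|^2<2$ give $\|H_k\|>\|G_k\|$ when the $\varepsilon_j$ are small. This proves (i). Part (v) follows from the definition of $n_k$ and from $-\langle e_m,e_{m-1}\rangle=\ell_{m-1}^2-(m-1)\varepsilon$.

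By Lemma 4(iv), strict monotonicity follows once the new coordinates contribute a positive amount to every gap. There are four cases.

- For $X_k$ and $X_j$ with $k<j$, they contribute $\langle n_j,w_j-w_k\rangle+\langle n_k,w_k-w_j\rangle$. The first term is positive and the second is nonnegative.
- For $Z_k$ and $X_k$, they contribute $a_k\|n_k\|^2>0$.
- For $Z_k$ and $X_j$ with $j\ne k$, they contribute at least $\langle e_k,w_k-w_j\rangle/t_k>0$ when $\varepsilon_1=\dots=\varepsilon_{m-1}=0$.
- For $Z_k$ and $Z_j$, they then contribute $\langle e_k,w_k-w_j\rangle/t_k+\langle e_j,w_j-w_k\rangle/t_j>0$.

The last two contributions stay positive for small $\varepsilon_1,\dots,\varepsilon_{m-1}$. Likewise, for $k<m$, (11) shows that the functional $(p,w)\mapsto\langle e_k,w\rangle$ is maximized over the sample points exactly at $X_k$ and $Z_k$. Both are therefore vertices. As $Z_m=X_0$, this proves (iii).

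Finally, take the $\varepsilon_k$ so small that $\|n_k\|\le1$ for $0<k<m$. All samples are then uniformly bounded. The gaps with $(X_m,G_m)$ are at least those in Lemma 4(iv), which have a positive minimum over $b\in[0,\beta]$. Also $\langle e_k,w_k-w_m\rangle\ge\ell_k^2/2$ for $k<m$. These uniform bounds give (iv). □

We use one scaling property below. Replacing $F$ by $\Omega F(\cdot/\Omega)$, with $\Omega>0$, multiplies points, values and directions by $\Omega$ and preserves (2), (3) and (5)–(7).

**Theorem 1** *Fix $\sigma,\kappa>0$, $\rho\in(0,1)$ and a memoryless residual test $\mathcal T$, and run Algorithm 1 with $d_k=-F_k$.*

*(a) Suppose $\mathcal T$ accepts no linearly independent pair $(g,h)$ with $\langle g,h\rangle>0$. Then every step coincides with (3), and under Assumption 1 the iterates stop at a solution or converge to one.*

*(b) Suppose $\mathcal T$ accepts such a pair. Then there are $n$, a strongly monotone Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ and a point $x_0$ for which $\{x_k\}$ is periodic and contains no solution.*

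*Proof* (a) By (2), $\langle F_k,F(z_k)\rangle>0$. An accepted pair is therefore parallel, and then (3) equals $z_k$. Apply Lemma 1 with $K$ empty.

(b) Apply Lemma 5 in case (A), with $c'=c=\langle g,h\rangle/\|g\|^2$ and $\nu=\|h\|/\|g\|$. Put $S=1/(\kappa\rho^l)$, and prescribe $F(X_k)=SG_k$ for $k\le m$ and $F(Z_k)=SH_k$ for $k<m$. Then

$$Z_k=X_k-\kappa\rho^la_kF(X_k).$$

For large $l$, each $\rho^la_k$ is a positive power of $\rho$. Moreover (2) holds at each $Z_k$, since its left side is a fixed positive multiple of $S$. Lemma 2 gives a map for which the search from $X_k$ returns $Z_k$.

Rescale so that $\|F(X_m)\|=\|g\|$, and start at $X_0$. For $k<m$ the trial residual is larger than the current one, so the method projects and reaches $X_{k+1}$. At $X_m$ the test sees the triple of $(g,h)$, so the method moves to $Z_m=X_0$. □

**Theorem 2** *Fix $\sigma,\kappa,r,\eta,\mu>0$ and $\rho\in(0,1)$. Suppose that the interior of a memoryless residual test $\mathcal T$ contains the triple of a linearly independent pair $(g,h)$ with $\langle g,h\rangle>0$. Then there are $n$, a strongly monotone Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ and a point $x_0$ for which Algorithm 1 with (6) and (7) generates a periodic sequence $\{x_k\}_{k\ge1}$ containing no solution. In particular, this holds for the test (8) with every $\theta\in(0,1]$.*

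*Proof* *Step 1: matching the step lengths.* Define $c,\nu$ from $(g,h)$ as above, and apply Lemma 5 in case (B) with $\bar a=(1-c)/\kappa$. For small $\varepsilon$, put

$$a_*=\sqrt{q/q_m}>1,\qquad c'=1-(1-c)/a_*^2.$$

Then $a_*\to1$ and $c'\to c$ as $\varepsilon\to0$. The relation

$$a_k/q_k\in\kappa^{-1}a_*^2\rho^{\mathbb Z}\tag{12}$$

holds for $k=0$ and $k=m$. We obtain it for the other $k$ by choosing the $\varepsilon_k$, which can still be arbitrarily small. Replacing $\varepsilon_1$ by $\rho\varepsilon_1$ if necessary, we also have

$$\prod_{k=0}^m(1-2a_{k-1}q_k)\ne1.\tag{13}$$

Let $S=a_*/(\kappa\rho^l)$ with $l\to\infty$. By (12), for large $l$ the numbers $a_*/S$ and $a_k/(q_kS^2)$ all belong to $\{\kappa,\kappa\rho,\dots\}$.

*Step 2: a periodic orbit.* Keep all the points and the values $F(Z_k)=SH_k$, $k<m$. Prescribe $F(X_k)=S\tilde G_k$, where $\tilde G=(\tilde G_k)$ is near $G=(G_k)$. Formula (6) is unchanged when $d_{k-1}$ is multiplied by a positive number. Let $D_k$ be its value at $X_k$, with previous point $X_{k-1}$ and previous direction $Z_{k-1}-X_{k-1}$.

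Let $\tilde q_k$ be the quotient $q_k$ formed with $\tilde G$. Then $\lambda_k^*=S\tilde q_k+r$. The numerator of $W_k$ is $O(S^2)$, and its denominator is at least a positive multiple of $S$. Thus, uniformly near $G$,

$$-D_k/S^2\to\Phi_k(\tilde G):=\tilde q_k\tilde G_k.$$

We claim that $\Phi'(G)$ is invertible. Since $q_k>0$, a vector in its kernel has components $\tau_kG_k$, and the corresponding variation of $q_k$ equals $-\tau_kq_k$. Lemma 5(i) and (ii) give

$$-\langle G_{k-1},X_k-X_{k-1}\rangle=\|X_k-X_{k-1}\|^2/a_{k-1}.$$

So this variation also equals $\tau_k(q_k-1/a_{k-1})+\tau_{k-1}/a_{k-1}$. Hence $\tau_{k-1}=(1-2a_{k-1}q_k)\tau_k$, and (13) forces every $\tau_k$ to vanish.

By (P), there are $\tilde G\to G$ with $D_k=-S^2q_kG_k$, that is,

$$Z_k=X_k+\frac{a_k}{q_kS^2}D_k\qquad(0\le k\le m).\tag{14}$$

*Step 3: entering the orbit.* The first iteration uses $d_0=-F_0$, so we need one more sample. We seek a point $X_*=X_0+a_*G_*$ with value $SG_*$. A step of length $a_*/S$ along $-SG_*$ leads from $X_*$ to $X_0$, and we want the next direction to be exactly $D_0$.

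Put $u=c'+\mathrm i\sqrt{\nu^2-c'^2}$. Identify the plane of $G_0$ and $G_m$ isometrically with $\mathbb C$, so that $G_0>0$ and $G_m=G_0/u$. Suppose that $X_0$, with value $SG_0$, is reached along $-G_0/w$ from the point $X_0+aG_0/w$ with value $SG_0/w$. Here $w\in\mathbb C$ is near $u$ and $a>0$. The resulting $W$ in (6) is imaginary, and direct substitution gives, locally uniformly in $w$,

$$\Big(\frac{\lambda^*}S,\frac{\operatorname{Im}W}S\Big)\to\Psi(w,a):=\Big(\frac{1-\operatorname{Re}w}a,\ \frac{\|G_0\|\operatorname{Im}w}{\eta+\mu|1-w|}\Big).$$

The Jacobian of $\Psi$ in $w$ is triangular, with nonzero diagonal because $\eta>0$. For small $\varepsilon$, the implicit function theorem gives $u_*$ with $\Psi(u_*,a_*)=\Psi(u,1)$, and $u_*-u\to0$ as $\varepsilon\to0$.

The first component of this equation shows that $u-u_*=(a_*-1)(1-c'+\mathrm i\tau)$ for some real $\tau$. The gap between $(X_0+a_*G_0/u_*,\,G_0/u_*)$ and $(X_m,G_m)$ is therefore

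$$\frac{\|G_0\|^2}{|uu_*|^2}\langle u-u_*,a_*u-u_*\rangle=\frac{\|G_0\|^2(a_*-1)^2}{|uu_*|^2}\big(1-c'+\tau^2+\tau\operatorname{Im}u\big).$$

This is positive, because $(\operatorname{Im}u)^2/4\le(1-c'^2)/4<1-c'$. For small $\varepsilon$, Lemma 5(iv) thus allows us to add this sample.

For finite $S$, let $\lambda^\circ$ and $W^\circ$ be the quantities in (6) that form $D_0$. Identify the plane of the orthogonal vectors $\tilde G_0$ and $W^\circ$ with $\mathbb C$, so that they lie on the positive real and imaginary axes. This identification converges to the previous one, and $(\lambda^\circ,\operatorname{Im}W^\circ)/S\to\Psi(u,1)$.

With $G_*=\tilde G_0/w$ in this plane, the entry step produces an imaginary $W$, and $(\lambda^*,\operatorname{Im}W)/S\to\Psi(w,a_*)$ locally uniformly. Applying (P) to the difference gives $w\to u_*$ with $\lambda^*=\lambda^\circ$ and $W=W^\circ$. The direction after the entry step is then $D_0$.

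*Step 4: interpolation.* Fix a small $\varepsilon$, then the $\varepsilon_k$, and then a large $S$. By continuity, the enlarged family is strictly monotone, the $Z_k$ remain vertices, and $\|H_k\|>\|\tilde G_k\|$ for $k<m$. Condition (2) holds for the entry step and the steps (14), since its left sides grow like $S$. Apply Lemma 2 to these searches, and rescale so that $\|F(X_m)\|=\|g\|$.

The triples tested at $X_*$ and $X_m$ can be made arbitrarily close to that of $(g,h)$, so they are accepted. All other trial points increase the residual and lead to projections. The iterates are $X_*,X_0,X_1,\dots,X_m,X_0,\dots$ □

With $\theta=1$, Theorem 2 disproves Theorem 1 of [6], including for the parameter values reported there. Since (8) is scale invariant, the residuals along the cycle can be made to exceed any stopping tolerance.

**Remark** One stored number restores convergence, in the spirit of [4, 5]. Under the test

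$$\|F(z_k)\|\le\theta\min_{j\le k}\|F_j\|,\qquad\theta<1,\tag{15}$$

the accepted residuals decrease geometrically. Lemma 1 then applies to both directions.

## Conclusion

Among tests that see only the norms and inner product of the two current residuals and never accept an increase, none can alter the projection method with direction $-F_k$ and line search (2) while preserving its global convergence. SASCGM with the rule (7) can cycle under every fixed reduction factor. Under Assumption 1, comparing with the best earlier residual, as in (15), removes the failure without further function evaluations.

Our examples have large dimension and Lipschitz constant, and we do not claim that their cycles attract nearby starting points. They therefore do not conflict with the good numerical results in [6]. The classification in a fixed dimension, and for tests that also read the step length $\alpha_k$, remains open.
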